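# The Forgetting Curve of Smooth Auto-Regressive Language Models with Bounded Context: Exact Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder-only Transformers read a bounded context and, under mild assumptions, generate *smooth* stochastic languages: every token has probability at least γ in every context. Such a model can keep information about its prompt only by continually rewriting it through its own sampling noise. We determine how much can survive. For context width $K$, the largest cross-entropy saving that knowledge of the prompt can give after $e^{\lambda K}$ generated tokens is $K\Phi(\lambda)+o(K)$, for an explicit function $\Phi$. This holds for every $\lambda>0$, provided $|\Sigma|\ge 6$ and $\gamma\ge 2^{1-|\Sigma|}$. Positional information does not improve the curve. The main ingredient is a feedback code for a receiver that starts listening at a time unknown to the sender. At every rate, its error exponent equals that of the best synchronized block code with feedback.

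## 1 Introduction

A language model with context width $K$ loses sight of its prompt after $K$ tokens. From then on, whatever it knows about the prompt is carried by text that it wrote itself.

In their study of cross-entropy (CE) estimation for neural auto-regressive language models (NARLMs), Anonymous (n.d.) record two properties of decoder-only Transformers. They see only a bounded context and its position, and they are γ-smooth. That paper uses smoothness to bound the log-loss. Together, the two properties also say that the model's only memory is overwritten every $K$ steps through noise that it cannot switch off.

It is known that such a model eventually forgets. Zekri et al. (2024) prove geometric convergence to equilibrium, at a rate set by the smallest entry of the $K$-step transition matrix. A recent preprint (arXiv:2612.07486) argues through a contraction coefficient and measures whether a stated fact survives. Bounds of this kind say when everything is lost, but not how much remains earlier. Niesen et al. (2007) study a related trade-off for cascades of noisy channels, whose relays process aligned blocks.

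Let $X_0\in\Sigma^K$ be a random prompt, and let $X_\tau$ be the context after $\tau$ generated tokens. Consider any stretch of text that begins with $X_\tau$. The best test model that knows the prompt has a smaller total CE on it than the best test model that does not. By the Markov property, the difference is the mutual information $I(X_0;X_\tau)$. Define

$$I_K(\tau)=\sup I(X_0;X_\tau),$$

where the supremum ranges over all prompt distributions and all γ-smooth models of width $K$.

**Question:** *How large is $I_K(\tau)$? That is, how much of its prompt can a smooth model still hold after writing $\tau$ tokens?*

We answer with an upper bound (Section 3) and a matching construction (Section 4). The natural time scale is $\tau=e^{\lambda K}$, and the answer is the curve (2) below.

The model sees its own sampling errors, so the problem is related to coding with feedback. The error exponent of *block* codes with feedback was studied by Berlekamp (1964), Zigangirov (1970) and D'yachkov (1975), and Zong (2026) characterizes it for all finite memoryless channels. Block codes do not answer our question. The end of a feedback codeword depends on its beginning, and a sliding context is sure to contain a whole block only if blocks have length about $K/2$. Repeating a fixed codeword cyclically avoids this loss but gives up feedback, which is strictly suboptimal at low rates (Shannon et al., 1967). Theorem 1 avoids both losses. To our knowledge, it and the resulting curve (Theorem 2) are new.

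## 2 Background

Write $\Sigma=\{0,\dots,q-1\}$ with $q\ge3$, and fix $0<\gamma<1/q$. Logarithms are natural. Asymptotic notation refers to $K\to\infty$, with $q,\gamma$ and the parameters $\rho,R,\lambda$ fixed.

### 2.1 Smooth languages of bounded width

An infinite stochastic language (ISL) $P$ is **γ-smooth** if $P(\sigma|w)\ge\gamma$ for all $w$ and $\sigma$.

**Definition 1.** An ISL has *width $K$* if, for $|w|\ge K$, the distribution $P(\cdot|w)$ depends only on $|w|$ and the last $K$ tokens of $w$. It is *homogeneous* if it does not depend on $|w|$.

### 2.2 The sampling channel

Put $\alpha=1-(q-1)\gamma$ and $t=\sqrt{\alpha/\gamma}>1$. Let $\Gamma(y|x)$ equal $\alpha$ if $y=x$, and $\gamma$ otherwise. A distribution $p\ge\gamma$ on $\Sigma$ is the mixture of the $\Gamma(\cdot|x)$ with weights $(p(x)-\gamma)/(\alpha-\gamma)$.

A **sender** chooses at each step an input $x$, as a function of all previous tokens. The next token is then drawn from $\Gamma(\cdot|x)$.

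### 2.3 The curve

For $\rho\ge0$, put $s=1/(1+\rho)$ and define

$$Z=2\sqrt{\alpha\gamma}+(q-2)\gamma=\gamma(2t+q-2),\qquad Z_\rho=q\left(\frac{\alpha^s+(q-1)\gamma^s}{q}\right)^{1/s}.\tag{1}$$

Let $\beta=-\log Z$ be the Bhattacharyya exponent of $\Gamma$, and let $E_0(\rho)=-\log Z_\rho$ be Gallager's (1965) function.

By the power mean inequality, $Z_\rho$ is strictly decreasing. We have $Z_1=(1+(q-1)Z)/q>Z$, while Bernoulli's inequality gives $Z_\infty=q\gamma t^{2/q}<Z$. So there is a unique $\rho^*>1$ with $E_0(\rho^*)=\beta$. For $\lambda>0$, set

$$\Phi(\lambda)=\max\left\{0,\ \max_{0<\rho\le\rho^*}\frac{E_0(\rho)-\lambda}{\rho}\right\}.\tag{2}$$

The function $E_0$ is concave, and $E_0'(0)$ is the capacity of $\Gamma$ (Gallager, 1965). Hence $\Phi$ starts at the capacity, ends along the straight line $(\beta-\lambda)/\rho^*$, and vanishes for $\lambda\ge\beta$.

Our construction uses the condition

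$$q\ge6\quad\text{and}\quad\gamma\ge2^{1-q}.\tag{$\star$}$$

For a vocabulary of 50,000 tokens, it asks that $\gamma\ge2^{-49999}$.

## 3 A model-agnostic upper bound

A **block code** consists of $M$ γ-smooth laws on $\Sigma^K$ and a decoder $\Sigma^K\to[M]$. Its error is the largest of the $M$ error probabilities. A model that forgets slowly must contain a very reliable block code.

**Lemma 1.** *For every γ-smooth ISL of width $K\ge2$, every prompt distribution and every $\tau\ge K$, there is a block code with error at most $K^4\log q/\lfloor\tau/K\rfloor$ and*
$$\log M\ge I(X_0;X_\tau)-\log2-3\log q.$$

The next lemma combines the classical sphere-packing and straight-line bounds (Dobrushin, 1962; Shannon et al., 1967; see also Nakiboğlu and Zheng, 2012).

**Lemma 2.** *For every $R>0$ there is $\rho\in[0,\rho^*]$ such that every block code with $M\ge e^{RK}$ has error at least*
$$\exp\big(-K(E_0(\rho)-\rho R)-O(\sqrt K)\big).$$

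Both lemmas are proved in Appendix A.

## 4 A matching construction

The proofs for Sections 4.1–4.4 are in Appendix B.

### 4.1 From senders to language models

**Definition 2.** A *tune-in code* with error $\varepsilon$ consists of $M$ senders and one decoder $D:\Sigma^K\to[M]$ with the following property. Under sender $m$, at any time and given any past, the next $K$ tokens decode to $m$ with probability at least $1-\varepsilon$.

The decoder has no clock, and the senders do not know which window it reads. The senders have unbounded memory, but this can be removed.

**Lemma 3.** *Given a tune-in code with error $\varepsilon$ and an integer $\tau\ge1$, there are a homogeneous γ-smooth ISL of width $K$ and prompts $w_1,\dots,w_M$ such that, starting from $w_m$,*
$$\Pr\big[D(X_0)=\dots=D(X_\tau)=m\big]\ge1-4\tau\varepsilon.$$

This ISL has the form $P(\cdot|w)=\Gamma(\cdot|x(w))$. It is therefore a bounded NARLM at any temperature $T$: embed $w$ as the one-hot vector of $x(w)$, and use $T\log(\alpha/\gamma)$ times the identity as the output matrix.

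### 4.2 One token

In Sections 4.2–4.4 we construct the code for $\rho\in[1,\rho^*]$, assuming $(\star)$. Note that $Z\le Z_\rho$.

Each sender will carry a short header, called its *colour*, from a set $[k]$. We want senders of different colours to separate at the best possible rate $\beta$, or at least at rate $E_0(\rho)$. At the same time, senders of one colour should transmit data with exponent $E_0(\rho)$. This is a form of unequal error protection (Borade et al., 2009).

An *assignment* gives each colour $i$ a distribution $p_i$ on inputs. A *test* is a set of one or two colours. Each test has associated measures on $\Sigma$:

- The test $\{i\}$ has the single measure $g_i(y)=\big(\sum_xp_i(x)\Gamma(y|x)^s\big)^{1/s}$.
- The test $\{i,i'\}$, with $i\ne i'$, has the measures $\sqrt{\Gamma(y|x)\Gamma(y|x')}$, for all $x\in\operatorname{supp}p_i$ and $x'\in\operatorname{supp}p_{i'}$.

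A payoff $v:\Sigma\to\mathbb R$ is *admissible* for a test if $\sum_y g(y)e^{v(y)}\le Z_\rho$ for each of its measures $g$.

**Lemma 4.** *For every probability vector $\pi$ on tests, there are an assignment and admissible payoffs $v_c$ such that $|v_c|\le A:=\log(q/\gamma)$ and $\sum_c\pi_cv_c(y)=0$ for all $y$.*

This is a condition of the type introduced by Blackwell (1956). Combined with exponential weights (Freund and Schapire, 1997), it serves all tests at once.

### 4.3 Self-synchronizing segments

Let $h=\lceil K^{3/4}\rceil$, $n=\lceil K^{7/8}\rceil$ and $B=\lceil K/h\rceil$. Suppose $k\ge2$ and $\log k=O(B\log K)$.

We cut the text with an alternating cumulative-sum rule (Page, 1954). Put $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ elsewhere. The *parser* has a state $(d,z)\in\{\pm1\}\times\{0,\dots,h-1\}$. On reading $y$, it replaces $z$ by $\max(0,z+d\chi(y))$. If the result is $h$, a segment ends and the state becomes $(-d,0)$. Let $\mathcal S_d$ be the set of segments read from $(d,0)$. It is prefix-free, and its members have length at least $h$.

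Within a segment, let $S_c$ be the total payoff of test $c$ since the segment began. Assignments and payoffs are chosen as follows.

1. For the first $n$ tokens, apply Lemma 4 with $\pi_c\propto e^{-\eta S_c}$, where $\eta=\sqrt{(\log k)/n}$.
2. Afterwards, every colour uses the input $x_d$ with $\chi(x_d)=d$, which pushes the segment to its end. Every test receives the payoff $-d\chi(y)\log t$.

The assignment thus depends only on $d$ and the current partial segment.

A *page* $f$ lists an input from $\operatorname{supp}p_i$ for every direction, partial segment and colour $i$. In a *random page*, these inputs are drawn independently from the corresponding $p_i$. Let $L_f^i(y)$ be the probability of the segment $y$ under page $f$ and colour $i$, and let $V_f(y)=\max_iL_f^i(y)$.

**Lemma 5.** *For large $K$, there is $E'\le E_0(\rho)$ with $E'=E_0(\rho)-O(K^{-1/8})$ such that the following hold.*

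1. *For a random page, $\sum_{y\in\mathcal S_d}e^{E'|y|}\big(\mathbb E\,V_f(y)^s\big)^{1/s}\le1$.*
2. *For all pages $f,f'$ and colours $i$, $\sum_{y\in\mathcal S_d}e^{E'|y|}\sqrt{L_f^i(y)\max_{i'\ne i}L_{f'}^{i'}(y)}\le1$.*
3. *Given any past, the next $\ell$ tokens lie in one segment with probability at most $e^{-E'\ell+O(n)}$.*
4. *After reading a member of $\mathcal S_d$, the parser is in state $(-d,0)$, whatever its initial state.*

### 4.4 The tune-in code

Each sender will announce, through its colour, roughly how plausible its own message looks from each recent starting point.

Draw independent random pages $f_{m,\varphi}$ for $m\in[M]$ and $\varphi\in\mathbb Z_B$. The *phase* of a segment is its index modulo $B$. On a chain $\mathbf y=(y^1,\dots,y^j)$ of $j\le B$ consecutive segments with initial phase $\varphi$, message $m$ has *score*
$$V_m(\mathbf y)=\prod_{u=1}^jV_{f_{m,\varphi+u-1}}(y^u).$$
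Let $r_m(\mathbf y)$ be its rank by decreasing score, with ties broken by index. Its *class* is $\lfloor J\log r_m(\mathbf y)\rfloor$, where $J=\lceil\rho\rceil+1$.

**Senders.** Sender $m$ starts its parser at $(1,0)$. In a segment of phase $\varphi$, it uses the page $f_{m,\varphi}$ and the colour $(\varphi,\kappa_1,\dots,\kappa_B)$. Here $\kappa_j$ is the class of $m$ on the preceding $j$ segments, or $0$ if there are fewer than $j$. For $\log M=O(K)$, this gives $\log k=O(B\log K)$.

**Decoder.** Run the parser on the window from all $2h$ states. The *head* is the shortest prefix at whose last token all runs end a segment of the same direction. If there is no such prefix, the head is the whole window. After the head come complete segments $y^1,\dots,y^b$, with $b\le B$, and an unfinished *tail*. The sender's parser is one of the runs, so these are the sender's segments.

A *hypothesis* $a=(m,\varphi)$ specifies the message and the phase of $y^1$. Its *label* at segment $j$ consists of the phase $\varphi+j-1$ and, if $j\ge2$, the class of $m$ on $y^1,\dots,y^{j-1}$. The label is computable from the window and fixes the corresponding coordinates of the colour. Let $U_a(j)$ be the maximum of $L^i_{f_{m,\varphi+j-1}}(y^j)$ over the colours $i$ consistent with the label.

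For two hypotheses $a,a'$, let $j$ be the last segment at which their labels agree, with $j=0$ if there is none. Say that $a$ *beats* $a'$ if
$$\prod_{u=j+1}^bU_a(u)>\prod_{u=j+1}^bU_{a'}(u).$$
Output the message of the hypothesis that beats all others, or $1$ if there is none.

Two hypotheses can share a large class only if the true message has a large rank, which is unlikely. Once their labels differ, so do their colours, and they separate. This leads to the following result.

**Theorem 1.** *Assume $(\star)$ and let $0<\rho\le\rho^*$. For every $M\le q^K$ there is a tune-in code with $M$ messages and error at most*
$$M^\rho\exp\big(-KE_0(\rho)+O(K^{7/8})\big).$$
*For $\rho\le1$, condition $(\star)$ is not needed.*

By Lemma 2, after optimizing $\rho$, no synchronized block code has a better exponent.

### 4.5 The forgetting curve

**Theorem 2.** *Let $\lambda>0$ and $\tau=\lceil e^{\lambda K}\rceil$.*

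1. *For all $q\ge3$ and $0<\gamma<1/q$, we have $I_K(\tau)\le K\Phi(\lambda)+o(K)$.*
2. *Under $(\star)$,*
$$\lim_{K\to\infty}\frac{I_K(\tau)}K=\Phi(\lambda).$$
*Moreover, for $0<R<\Phi(\lambda)$, some homogeneous γ-smooth ISL of width $K$ has $\lceil e^{RK}\rceil$ prompts that one decoder identifies from each of $X_0,\dots,X_\tau$, with total failure probability $e^{-\Omega(K)}$.*

*Proof.* Let $R>\Phi(\lambda)$. Then $E_0(\rho)-\rho R<\lambda$ for every $\rho\in[0,\rho^*]$. The code of Lemma 1 has error at most $e^{-\lambda K+O(\log K)}$. By Lemma 2, it has fewer than $e^{RK}$ messages for large $K$. Thus $I_K(\tau)\le RK+O(1)$.

Now let $0<R<\Phi(\lambda)$, and choose $\rho\le\rho^*$ with $E_0(\rho)-\rho R>\lambda$. Since $E_0(\rho)\le\rho\log q$, we have $M=\lceil e^{RK}\rceil\le q^K$. Theorem 1 and Lemma 3 give the model, with $4\tau\varepsilon=e^{-\Omega(K)}$. For a uniformly chosen prompt $w_m$, Fano's inequality gives $I(X_0;X_\tau)\ge RK-O(1)$. ∎

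## Conclusion

Under $(\star)$, the smoothness parameter, the vocabulary size and the context width determine to first order how much a model can remember at every exponential horizon. The optimum is attained by a plain n-gram model, without positional information. Its memory has no marked beginning and is overwritten one token at a time, yet it attains the exponent of the best synchronized feedback code.

## Limitations

**a. On condition $(\star)$.** It is used only in Lemma 4. Without it, we prove the upper bound, and the lower bound with $\rho$ restricted to $(0,1]$. We do not know whether (2) is exact for very small alphabets, or for smaller $\gamma$.

**b. On efficiency.** The upper bound covers every architecture of bounded width. The construction uses an unrestricted embedding map. We do not claim that a small or trained Transformer attains it.

**c. On the asymptotic regime.** The error terms are not optimized, their constants depend on $q$ and $\gamma$, and the model is tuned to the horizon.

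## References

Anonymous. n.d. Non-asymptotic convergence bounds for cross-entropy estimation between neural auto-regressive language models: Theoretical analysis. ACL submission.

arXiv:2612.07486. 2026. Rate, class, and the missing conserved quantity in language models: Contraction, metastability and a measured memory horizon.

E. R. Berlekamp. 1964. *Block Coding with Noiseless Feedback*. Ph.D. thesis, MIT.

D. Blackwell. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6.

D. Blackwell. 1965. Discounted dynamic programming. *Ann. Math. Statist.*, 36.

S. Borade, B. Nakiboğlu, and L. Zheng. 2009. Unequal error protection: An information-theoretic perspective. *IEEE Trans. Inf. Theory*, 55.

R. L. Dobrushin. 1962. An asymptotic bound for the error probability of transmission over a memoryless channel with feedback (in Russian). *Problemy Kibernetiki*, 8.

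A. G. D'yachkov. 1975. Upper bounds on the error probability for discrete memoryless channels with feedback. *Probl. Peredachi Inf.*, 11.

Y. Freund and R. E. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55.

R. G. Gallager. 1965. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 11.

B. Nakiboğlu and L. Zheng. 2012. Errors-and-erasures decoding for block codes with feedback. *IEEE Trans. Inf. Theory*, 58.

U. Niesen, C. Fragouli, and D. Tuninetti. 2007. On the capacity of line networks. *IEEE Trans. Inf. Theory*, 53.

E. S. Page. 1954. Continuous inspection schemes. *Biometrika*, 41.

C. E. Shannon, R. G. Gallager, and E. R. Berlekamp. 1967. Lower bounds to error probability for coding on discrete memoryless channels, I and II. *Information and Control*, 10.

O. Zekri, A. Odonnat, A. Benechehab, L. Bleistein, N. Boullé, and I. Redko. 2024. Large language models as Markov chains. arXiv:2410.02724.

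K. Sh. Zigangirov. 1970. Upper bounds for the error probability for channels with feedback. *Probl. Peredachi Inf.*, 6.

Y. Zong. 2026. Fixed-length feedback reliability of finite discrete memoryless channels. arXiv:2612.28071.

## A Proofs of results in Section 3

### A.1 Proof of Lemma 1

Put $N=\lfloor\tau/K\rfloor$. The contexts form a Markov chain, so $I(X_0;X_u)$ is non-increasing in $u$. It is also at most $K\log q$. Hence it drops by at most $K\log q/N$ between some times $u$ and $u+K\le\tau$.

Let $\pi_x$ be the law of $X_0$ given $X_u=x$, and let $\pi'_y$ be its law given $X_{u+K}=y$. By the Markov property, the drop equals $\mathbb E\,\mathrm{KL}(\pi_{X_u}\|\pi'_{X_{u+K}})$. Define
$$e(x)=\Pr\big[\mathrm{TV}(\pi_x,\pi'_{X_{u+K}})>1/K\ \big|\ X_u=x\big].$$
The inequalities of Pinsker and Markov give $\mathbb E\,e(X_u)\le K^3\log q/N$. Call $x$ *good* if $e(x)\le K^4\log q/N$. Then $X_u$ is good with probability at least $1-1/K$.

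Take a maximal family $x_1,\dots,x_M$ of good contexts whose posteriors are pairwise more than $2/K$ apart in total variation. Decode $y$ to the unique $m$ with $\mathrm{TV}(\pi_{x_m},\pi'_y)\le1/K$, when it exists. The laws of $X_{u+K}$ given $X_u=x_m$ form a block code with the required error.

By maximality, every good $x$ has an index $m(x)$ with $\mathrm{TV}(\pi_x,\pi_{x_{m(x)}})\le2/K$. Put $m(x)=1$ for the other contexts. Given $X_u=x$, couple $X_0$ optimally with a variable $X'$ of law $\pi_{x_{m(x)}}$. Then $\Pr[X'\ne X_0]\le3/K$, and $X'$ depends on $X_u$ only through $m(X_u)$. By Fano's inequality,
$$I(X_0;X_\tau)\le I(X_0;X_u)\le I(X';X_u)+H(X_0|X')\le\log M+\log2+3\log q.\qquad∎$$

### A.2 Proof of Lemma 2

By Section 2.2, each law in the code is a mixture of laws of senders. Replacing it by its best component, we may assume that it is the law of a sender.

**Two senders.** Let $P,P'$ be the laws of two senders on $\ell$ tokens. Let $Q$ draw each token with probability proportional to $\sqrt{\Gamma(\cdot|x)\Gamma(\cdot|x')}$, where $x,x'$ are the two current inputs. Each normalizer is $1$ or $Z$, so $\sqrt{PP'}\ge Z^\ell Q$.

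Under $Q$, the ratio $\Lambda=\log(P/P')$ is a sum of martingale differences bounded by $2\log t$. Thus $\mathbb E_Q|\Lambda|\le2\sqrt\ell\log t$, and Jensen's inequality gives
$$\sum\min(P,P')=\sum\sqrt{PP'}\,e^{-|\Lambda|/2}\ge Z^\ell t^{-\sqrt\ell}.\tag{3}$$

**Many senders.** Fix $0\le d\le K_1\le K$. Each sender has exactly $N=\binom{K_1}{d}(q-1)^d$ outputs of length $K_1$ that differ from its inputs in $d$ places. Each such output has probability $\alpha^{K_1-d}\gamma^d$.

Suppose that $MN\ge2q^{K_1}$. For each $y\in\Sigma^{K_1}$, split the senders having $y$ as such an output into disjoint pairs, leaving out at most one. This produces at least $(MN-q^{K_1})/2\ge MN/4$ pairs in total. On every continuation of $y$, the decoder is wrong for at least one member of each pair. By (3), the average error is at least
$$\tfrac14N\alpha^{K_1-d}\gamma^d\,Z^{K-K_1}t^{-\sqrt K}.\tag{4}$$

**Parameters.** Let $\Gamma_\rho$ be the distribution proportional to $\Gamma(\cdot|0)^s$, and let $R_\rho=\log q-H(\Gamma_\rho)$. This quantity is positive, continuous and decreasing in $\rho$. Substitution gives
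$$\mathrm{KL}\big(\Gamma_\rho\,\|\,\Gamma(\cdot|0)\big)=E_0(\rho)-\rho R_\rho.$$

Choose $\rho$ and $\theta$ as follows.

- If $R>R_0$, take $\rho=0$ and $\theta=1$.
- If $R_{\rho^*}\le R\le R_0$, take $\rho$ with $R_\rho=R$, and $\theta=1$.
- If $R<R_{\rho^*}$, take $\rho=\rho^*$ and $\theta=R/R_{\rho^*}$.

Put $K_1=\lfloor\theta K-\sqrt K\rfloor$ and $d=\lfloor(1-\Gamma_\rho(0))K_1\rfloor$. Stirling's formula gives $\log N=K_1H(\Gamma_\rho)+O(\log K)$. Since $\theta R_\rho\le R$, we have $MN\ge2q^{K_1}$ for large $K$. Up to $O(\sqrt K)$, the negative logarithm of (4) is
$$K\big[\theta(E_0(\rho)-\rho R_\rho)+(1-\theta)\beta\big].$$
In all three cases this equals $K(E_0(\rho)-\rho R)$. ∎

## B Proofs of results in Section 4

### B.1 Proof of Lemma 3

We use the following fact. A finite discounted Markov decision process has a deterministic stationary policy that is optimal from every state, among all history-dependent policies (Blackwell, 1965).

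Fix $m$. Take contexts as states and inputs as actions. Let $\sigma$ be the first time $u\ge0$ with $D(X_u)\ne m$. We minimize $\mathbb E\,\zeta^\sigma$, where $\zeta=1-1/(2\tau)$.

Run sender $m$, taking its first $K$ tokens as $X_0$. It achieves $\mathbb E\,\zeta^\sigma\le\sum_u\zeta^u\varepsilon=2\tau\varepsilon$. So from some context $w_m$, the optimal stationary policy has value at most $2\tau\varepsilon$. Since $\zeta^\tau\ge1/2$, this policy has $\Pr[\sigma\le\tau]\le4\tau\varepsilon$.

The policy matters only on $D^{-1}(m)$, and these sets are disjoint. Combine the $M$ policies into one map $x(\cdot)$ on contexts, and set $P(\cdot|w)=\Gamma(\cdot|x(w))$. ∎

### B.2 Proof of Lemma 4

**A way to choose payoffs.** Fix an assignment. Suppose $\Sigma$ is split into cells so that, for each test $c$, all its measures give the same mass $m_c(Y)$ to each cell $Y$. Put
$$G(Y)=\prod_cm_c(Y)^{\pi_c},\qquad v_c=\log\frac{G(Y)}{m_c(Y)}\ \text{ on }Y.$$
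Then $\sum_c\pi_cv_c=0$. All masses lie in $[\gamma,q]$, so $|v_c|\le A$. The payoffs are admissible provided that
$$\sum_YG(Y)\le Z_\rho.\tag{5}$$

Give colour $i$ the weight $a_i=\pi_{\{i\}}+\frac12\sum_{i'\ne i}\pi_{\{i,i'\}}$. These weights sum to $1$.

**Case 1: every $a_i\le1/2$.** Split the colours into three groups: the longest initial run of total weight at most $1/2$, the next colour, and the rest. Each group has weight at most $1/2$. Assign them the deterministic inputs $0,1,2$, and use singleton cells.

If $\theta_y\le1/2$ is the weight assigned to input $y$, convexity gives
$$G(y)=\gamma t^{2\theta_y}\le\gamma\big(1+2\theta_y(t-1)\big).$$
The sum over $y$ is at most $Z$, so (5) holds.

**Case 2: some colour, say colour 1, has $a_1>1/2$.** Give every other colour the input $0$. Let $\omega_1=\pi_{\{1\}}$, let $\omega_2$ be the weight of the two-colour tests containing $1$, and let $\omega_3$ be the remaining weight. The condition $a_1>1/2$ says that $\omega_1>\omega_3$. Put
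$$\xi(y)=\mathbf 1\{y=0\}-\frac1q,\qquad\mu=\frac q{q-1}\log t.$$

*Step 1: $-\mu\xi$ is admissible for every test other than $\{1\}$, whatever $p_1$ is.*

The measures concerned are $\Gamma(\cdot|0)$ and $\sqrt{\Gamma(\cdot|0)\Gamma(\cdot|x)}$ for $x\ne0$. Write $l=q-1$. The factor $e^{-\mu\xi}$ equals $1/t$ at $0$ and $t^{1/l}$ elsewhere. After dividing by $\gamma$, it suffices to show
$$t+l\,t^{1/l}\le2t+q-2,\qquad1+(t+q-2)\,t^{1/l}\le2t+q-2.$$
The first is Bernoulli's inequality. With $u=t-1$, the second is equivalent to
$$\Big(1+\frac u{u+l}\Big)^l\ge1+u.$$
If $u\le l$, the first three terms of the binomial expansion sum to
$$1+u+\frac{u^2}{u+l}\left(\frac{l(l-1)}{2(u+l)}-1\right),$$
which is at least $1+u$ because $l\ge5$. If $u>l$, the left side is at least $(3/2)^l\ge2^{l/2}\ge\gamma^{-1/2}\ge t$, by $(\star)$.

*Step 2: payoffs for the test $\{1\}$.*

Let $p_1$ have mass $\theta\in[0,1/q]$ at $0$ and be uniform elsewhere. Put $\nu(\theta)=\log(g_1(1)/g_1(0))$. This function is continuous, with $0<\nu(0)\le A$ and $\nu(1/q)=0$.

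The function $g_1e^{\nu(\theta)\xi}$ is constant and equals the geometric mean of $g_1$. Since $\sum_yg_1(y)^s=\alpha^s+(q-1)\gamma^s$, the AM–GM inequality gives
$$g_1(0)^{1/q}g_1(1)^{1-1/q}\le Z_\rho/q.\tag{6}$$
So $\nu(\theta)\xi$ is admissible for $\{1\}$.

Let $\omega^*=\mu/(\mu+\nu(0))$. If $\omega_1\ge\omega^*$, choose $\theta$ with $\omega_1\nu(\theta)=(1-\omega_1)\mu$. The payoffs of Steps 1 and 2 then balance and are bounded by $A$, and we are done.

*Step 3: $\omega_3<\omega_1<\omega^*$.*

Take $\theta=0$ and the cells $\{0\}$ and $\Sigma\setminus\{0\}$. The three kinds of test have cell masses
$$\big(\gamma,\ (q-1)g_1(1)\big),\qquad\big(\sqrt{\alpha\gamma},\ \sqrt{\alpha\gamma}+(q-2)\gamma\big),\qquad\big(\alpha,\ (q-1)\gamma\big).$$
The left side of (5) is thus a convex function $\Psi(\omega)$ on the simplex. We bound it on two segments.

On the segment $\omega_1=\omega^*$, Steps 1 and 2 supply balanced admissible payoffs $v_c$ that are constant on cells. Hölder's inequality gives
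$$\Psi=\sum_Y\prod_c\big(m_c(Y)e^{v_c(Y)}\big)^{\pi_c}\le Z_\rho.$$

The segment $\omega_1=\omega_3$ has endpoints $(0,1,0)$ and $(\frac12,0,\frac12)$. At the first, $\Psi=Z$. For the second, write $Z_\rho=q\gamma(1+x)$. The inequality $Z\le Z_\rho$ says that $t\le1+qx/2$. Since $g_1(0)=\gamma$, inequality (6) and Bernoulli's inequality give
$$\sqrt{g_1(1)/\gamma}\le(1+x)^{q/(2q-2)}\le1+\frac{qx}{2(q-1)}.$$
Therefore
$$\Psi(\tfrac12,0,\tfrac12)=\gamma\Big(t+(q-1)\sqrt{g_1(1)/\gamma}\Big)\le\gamma(q+qx)=Z_\rho.$$

So $\Psi\le Z_\rho$ on both segments. The line through $(1,0,0)$ and $\omega$ meets them on opposite sides of $\omega$. Convexity now gives (5). ∎

### B.3 Proof of Lemma 5

**Payoffs over a segment.** For large $K$ we have $\eta A\le1$. Use $e^{-z}\le1-z+z^2$ for $|z|\le1$. By Lemma 4, each of the first $n$ steps multiplies $\sum_ce^{-\eta S_c}$ by at most $1+\eta^2A^2$. There are at most $k^2$ tests, so throughout these steps
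$$S_c\ge-\Delta,\qquad\Delta=(2+A^2)\sqrt{n\log k}.$$

The later payoffs are admissible for every test, because
$$\sum_y\Gamma(y|x_d)\,t^{-d\chi(y)}=Z.\tag{7}$$
Over any consecutive tokens of a segment, $d\chi$ sums to at most $h$. So the later payoffs total at least $-h\log t$. Define
$$E'=E_0(\rho)-\frac{\Delta+(1+\rho)\log k}h-\frac{h\log t}n=E_0(\rho)-O(K^{-1/8}).$$
Every segment $y$ has $|y|\ge h$, and later payoffs occur only if $|y|>n$. Hence
$$e^{E'|y|}\le k^{-(1+\rho)}e^{S_c(y)}Z_\rho^{-|y|}.$$

Fix a test $c$. At each step $j$, pick one of its measures $g^{(j)}$, as any function of the earlier tokens. By admissibility, $g^{(j)}e^{v_c}/Z_\rho$ is a sub-probability vector. Since $\mathcal S_d$ is prefix-free,
$$\sum_{y\in\mathcal S_d}e^{E'|y|}\prod_jg^{(j)}(y_j)\le k^{-(1+\rho)}.\tag{8}$$

**Part 1.** The entries of a random page are independent, so $(\mathbb E\,L_f^i(y)^s)^{1/s}$ is the product in (8) for the test $\{i\}$. Also,
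$$\big(\mathbb E\,V_f^s\big)^{1/s}\le\Big(\sum_i\mathbb E\,(L_f^i)^s\Big)^{1+\rho}\le k^\rho\sum_i\big(\mathbb E\,(L_f^i)^s\big)^{1/s}.$$
Sum (8) over $i$.

**Part 2.** For $i'\ne i$, the quantity $\sqrt{L_f^iL_{f'}^{i'}}$ is a product of the form (8) for the test $\{i,i'\}$. Sum over $i'$.

**Part 3.** The claim is trivial for $\ell\le n$. Otherwise, the last $\ell-n$ tokens have input $x_d$, and $d\chi$ sums to at most $h$ over them. By (7), this has probability at most $t^hZ^{\ell-n}$. Finally, $E'\le\beta$.

**Part 4.** Parse the segment from $(d,0)$, and consider the stretch after the counter is last equal to $0$. The partial sums $\Lambda_u$ of $d\chi$ on this stretch start at $0$, end at $h$, and lie strictly between these values in the meantime. Take any other run, with counter $z<h$ at the start of the stretch.

If its direction is $-d$, its counter at time $u$ is
$$\max\Big(z-\Lambda_u,\ \max_{u'\le u}(\Lambda_{u'}-\Lambda_u)\Big).$$
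This stays below $h$ and ends at $0$.

If its direction is $d$, its counter is $z+\Lambda_u$ until it switches direction, which happens at some time $u_0$ in the stretch. Afterwards its counter is $\max_{u_0\le u'\le u}(\Lambda_{u'}-\Lambda_u)$. This also stays below $h$ and ends at $0$. ∎

### B.4 Proof of Theorem 1

We bound the error of each message $m$, uniformly over times and pasts, by a function of the random code whose expectation has the stated size. This suffices. Start with $2M$ messages, fix a code for which the average bound is at most its expectation, and keep the better half of the messages. The senders are unchanged, and discarded decoder outputs are reassigned arbitrarily.

#### B.4.1 The case $\rho\le1$

This is Gallager's argument. Sender $m$ cyclically repeats a uniformly random word of length $K$. Let $V_m(y)$ be the largest likelihood of the window $y$ under the $K$ shifts of this word, and decode to a maximizer. The error is at most
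$$\sum_yV_m(y)\,\mathbf 1\{\exists m'\ne m:V_{m'}(y)\ge V_m(y)\}.$$
Put $F(y)=\mathbb E\,V_m(y)^s\le K(Z_\rho/q)^{sK}$. Given the word of $m$, the indicator has mean at most $(MF(y)/V_m(y)^s)^\rho$. Since $1-s\rho=s$, the expected bound is at most
$$M^\rho\sum_yF(y)^{1+\rho}\le M^\rho K^{1+\rho}Z_\rho^K.$$

#### B.4.2 The case $1<\rho\le\rho^*$

Use the code of Section 4.4.

**Classes.** If two distinct ranks share a class, their logarithms differ by less than $1/J$. Since $\log(1+1/r)>1/(r+1)$, both ranks are then at least $J$. Each is also less than twice the other. So a message of rank $r$ shares its class with at most $2r\,\mathbf 1\{r\ge J\}$ other messages.

**Ranks.** Define
$$\Xi_m=\sum e^{E'|\mathbf y|}\,V_m(\mathbf y)\,r_m(\mathbf y)\,\mathbf 1\{r_m(\mathbf y)\ge J\}.$$
The sum is over initial phases, initial directions and chains of between $1$ and $B$ segments, and $|\mathbf y|$ counts tokens. We claim that
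$$\mathbb E\,\Xi_m\le2B^2JM^\rho.\tag{9}$$

Fix a chain, put $F=\mathbb E\,V_m(\mathbf y)^s$, and condition on the pages of $m$. The number $N$ of other messages with score at least $V_m(\mathbf y)$ is binomial. By Markov's inequality, its mean is at most $\nu=MF/V_m(\mathbf y)^s$. Also $r_m\le N+1$.

- If $\nu\ge1$, then $\mathbb E[r_m\mathbf 1\{r_m\ge J\}]\le\nu+1\le J\nu^\rho$.
- If $\nu<1$, use $(N+1)\mathbf 1\{N\ge J-1\}\le J\binom N{J-1}$. The expectation is then at most $J\nu^{J-1}\le J\nu^\rho$.

Multiply by $V_m(\mathbf y)$ and average over the pages of $m$. Since $1-s\rho=s$, the result is at most $JM^\rho F^{1/s}$. A chain of at most $B$ segments uses distinct pages, so $F$ factors over its segments. Summing with Lemma 5(1) proves (9).

**The head.** Now fix the code, the message $m$ and the past. By Lemma 5(4), all runs of the parser agree after the sender's first complete segment in the window. They then end the next segment together. So the head meets at most three of the sender's segments. By Lemma 5(3) and a union bound over the cut points, the head has length $\ell_0$ with probability at most $e^{-E'\ell_0+O(n)}$.

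**The error.** An error requires a rival $a'$ that the true hypothesis $a$ does not beat. Let $j$ be the last segment at which their labels agree. Fix $b$, $j$ and the lengths of the five parts of the window, some of which may be empty:

| Part | Length | Factor in the union bound |
|---|---|---|
| head | $\ell_0$ | $e^{-E'\ell_0+O(n)}$ |
| segments before $j$, with the choice of $a'$ | $\ell_1$ | $(MB+2\Xi_m)\,e^{-E'\ell_1}$ |
| segment $j$ | $\ell_2$ | $e^{-E'\ell_2+O(n)}$ |
| segments after $j$ | $\ell_3$ | $e^{-E'\ell_3}$ |
| tail | $\ell_4$ | $e^{-E'\ell_4+O(n)}$ |

We check that each factor is valid given everything before its part. The first was just proved, and the third and fifth are Lemma 5(3).

For the second factor, if $j\le1$ then $\ell_1=0$ and there are at most $MB$ rivals. If $j\ge2$, the rival has the true phase and shares the class of $m$ on $\mathbf y=(y^1,\dots,y^{j-1})$. The sender produces this chain with probability at most $V_m(\mathbf y)$, whatever its colours are. So the expected number of rivals, on the event $|\mathbf y|=\ell_1$, is at most $2\Xi_me^{-E'\ell_1}$.

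For the fourth factor, fix $a'$ and consider a segment $u>j$. Both labels and the true colour $i$ are determined before the segment starts. Let $f,f'$ be the pages that $a,a'$ specify for it. If the labels differ, $i$ is consistent with the label of $a$ but not with that of $a'$. Hence
$$U_a(u)\ge L_f^i(y^u),\qquad U_{a'}(u)\le\max_{i'\ne i}L_{f'}^{i'}(y^u).$$
By Lemma 5(2), the variable
$$\mathbf 1\{\text{the labels differ at }u\}\;e^{E'|y^u|}\sqrt{U_{a'}(u)/U_a(u)}$$
has conditional mean at most $1$. So does the product of these variables over $j<u\le b$. On the event under consideration, this product is at least $e^{E'\ell_3}$. Markov's inequality gives the fourth factor.

The five lengths sum to $K$, and there are at most $(K+1)^7$ choices of $b,j,\ell_0,\dots,\ell_4$. The error of message $m$ is therefore at most
$$(MB+2\Xi_m)\,e^{-E'K+O(n)}.$$
By (9), and because $\rho>1$, its expectation is at most $M^\rho\exp\big(-KE_0(\rho)+O(K^{7/8})\big)$. ∎
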